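# Comparison of Noise Levels for the Linear Multiplier in SDEs Driven by General Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether a smaller noise level always makes a path of $dX_t=\theta(t)X_t\,dt+\epsilon\,dG_t$ more informative about the multiplier $\theta(\cdot)$. Among Gaussian processes $G$ for which the model has a likelihood, this holds in the sense of Blackwell if and only if $G$ has independent increments. For all the others, lowering the noise can almost halve the power of the best test and can increase the minimax risk of estimating $\theta(t_0)$.

## 1 Introduction

Inference for dynamical systems with small noise is a classical subject when the noise is a Wiener process (cf. Kutoyants (1994)), and much of it extends to fractional Brownian motion (cf. Prakasa Rao (2010)). Prakasa Rao (2022) proposed kernel estimators of the function $\theta(\cdot)$ in the model
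$$dX_t=\theta(t)X_t\,dt+\epsilon\,dG_t,\qquad X_0=x_0,\quad 0\le t\le T,\tag{1.1}$$
where $G$ is a general Gaussian process. The problem has since been studied for stochastic volatility and for Hermite noise (Prakasa Rao (2024, 2026)). Throughout this literature, a small $\epsilon$ plays the part of a large sample.

A larger sample is never worse than a smaller one, since observations can be discarded. In the additive model $dX_t=f(t)\,dt+\epsilon\,dG_t$, a smaller $\epsilon$ is never worse either, since independent noise can be added. This argument fails for (1.1), because the added noise would have to pass through the unknown dynamics. We therefore ask: *for which $G$ is a path with less noise at least as informative as a path with more noise?* We know of no earlier treatment of this question.

We show that, whenever the model has a likelihood, these are exactly the processes with independent increments. Thus monotonicity fails for fractional Brownian motion with any Hurst index other than $1/2$. It fails for every pair of noise levels and on every Hölder ball of multipliers. For differentiable noise, dividing $\epsilon$ by any factor can multiply a minimax mean squared error by almost the same factor. On the other hand, an experiment with only two multipliers is always monotone, so divergences between pairs of laws cannot detect the effect. One extra path always removes it.

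The closest earlier result known to us is due to Hansen and Torgersen (1974). They proved that linear normal experiments with known variance are ordered by their information matrices, and that extra observations are needed when the variance is unknown. Stępniak, Wang and Wu (1984) treat general known covariances. These results do not cover (1.1), where the covariance is known but the dynamics are not, and the same function governs both the mean and the covariance of $X$.

Our positive results rest on the additivity of squared Bessel processes (Shiga and Watanabe (1973)) and on the idea of writing their ratio as a time-changed Jacobi diffusion (Warren and Yor (1998)). The negative results use a mixed normal limit experiment (cf. Jeganathan (1982)), the information-spectrum form of Stein's lemma (cf. Han (2003)), and the parity device of wire-tap coding (Wyner (1975)).

## 2 Preliminaries

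Let $G$ be a centered Gaussian process on $[0,T]$ with continuous paths and $G_0=0$. Its law, the level $\epsilon$ and the value $x_0\ne0$ are known. Multipliers are bounded measurable functions. On dividing (1.1) by $\epsilon\operatorname{sgn}x_0$, we may suppose that we observe
$$X_t=s+\int_0^t\theta(u)X_u\,du+G_t,\qquad s=|x_0|/\epsilon .\tag{2.1}$$
Let $P^s_\theta$ be the law of $X$ on $C[0,T]$, and let $\mathcal E_\epsilon(\Theta)=\{P^s_\theta:\theta\in\Theta\}$. **Throughout, $0<\epsilon<\epsilon'$**, so that $s>s'=|x_0|/\epsilon'$. We put $\kappa=s'/s$.

Following Blackwell (1953), we write $\mathcal E_\epsilon(\Theta)\succeq\mathcal E_{\epsilon'}(\Theta)$ if there is a Markov kernel, not depending on $\theta$, which carries $P^s_\theta$ to $P^{s'}_\theta$ for all $\theta\in\Theta$. Every procedure available at level $\epsilon'$ can then be reproduced at level $\epsilon$.

Put $w_t=\exp(-\int_0^t\theta(u)\,du)$. The solution of (2.1) is given by
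$$w_tX_t=s+\int_0^tw\,dG,\qquad\text{where }\int_0^tw\,dG=w_tG_t-\int_0^tw'_uG_u\,du.\tag{2.2}$$
Define $S_\theta f(t)=\int_0^t\theta(u)f(u)\,du$ and $h_\theta=S_\theta1$. The operator $I-S_\theta$ is invertible on $C[0,T]$, also for complex $\theta$. With $U=(I-S_\theta)^{-1}$ we have $X=s/w+UG$.

Let $\mathcal D=C_c^\infty(0,T)$, and write $G(\phi)=\int_0^T\phi\,dG$ for $\phi\in\mathcal D$. Let $(\mathbb H,\|\cdot\|)$ be the Cameron–Martin space of $G$. For $h\in\mathbb H$, let $\xi(h)$ be the Gaussian variable in the closed linear span of $G$ with $E[\xi(h)G_t]=h(t)$. If $\eta\in\mathcal D$ and $h_\eta\in\mathbb H$, then
$$E[\xi(h_\eta)G(\phi)]=\int_0^T\eta\phi\,dt.\tag{2.3}$$

We use two conditions.

**$(A_1)$** For some $s>0$, the laws $P^s_\theta$, $\theta\in\mathcal D$, are mutually absolutely continuous.

**$(A_2)$** For every $\eta\in\mathcal D$, we have $u\eta\in\Theta$ for all sufficiently small $|u|$.

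Condition $(A_2)$ holds for every Hölder ball centered at zero, and in particular for the classes $\Theta_k(L)$ of Prakasa Rao (2022).

We need four known facts. For the first three see Bogachev (1998), Ramer (1974) and Üstünel and Zakai (2000). For the fourth see Gohberg and Krein (1970).

**(F1)** (Feldman–Hájek.) Two Gaussian laws are either equivalent or singular. They are equivalent exactly when their Cameron–Martin spaces coincide, the difference of their means lies in this space, and their inner products differ by a Hilbert–Schmidt form.

**(F2)** For a bounded operator $Q$ on $C[0,T]$, we have $QG\in\mathbb H$ a.s. if and only if $Q$ restricts to a Hilbert–Schmidt operator on $\mathbb H$. In that case $E\|QG\|^2<\infty$.

**(F3)** Let $F=h+QG$ with $h\in\mathbb H$ and $Q$ as in (F2), and let $\operatorname{div}F$ be its Skorokhod integral. Then $E(\operatorname{div}F)^2\le2E\|F\|^2$. Both $\operatorname{div}F$ and $\|F\|^2$ lie in the Wiener chaoses of order at most two, and so have some finite exponential moment. If $V$ is an affine functional of $G$, then $\operatorname{div}(Vh)=V\xi(h)-\operatorname{Cov}(V,\xi(h))$. If $Q$ has no nonzero complex eigenvalue, then its Carleman determinant is one, and $G-F$ has the original law of $G$ under the probability measure $\exp(\operatorname{div}F-\frac12\|F\|^2)\,dP$.

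**(F4)** A compact operator $Q$ with no nonzero complex eigenvalue is Hilbert–Schmidt if $Q+Q^*$ is.

**Lemma 2.1:** *(a) Condition $(A_1)$ holds if and only if*
$$h_\eta\in\mathbb H\quad\text{and}\quad S_\eta G\in\mathbb H\ \text{ a.s.,}\qquad\text{for every }\eta\in\mathcal D.\tag{2.4}$$
*(b) Suppose that $(A_1)$ holds. Let $s>0$ and $\theta,\eta\in\mathcal D$, let $X$ solve (2.1), and put $F=S_\eta X$. Then $F$ has the form in (F3), and*
$$\frac{dP^s_{\theta+\eta}}{dP^s_\theta}(X)=\exp\Big(\operatorname{div}F-\frac12\|F\|^2\Big).\tag{2.5}$$

**Proof:** Suppose that $(A_1)$ holds and let $\theta\in\mathcal D$. The law $P_\theta^s$ has mean $s/w$ and Cameron–Martin space $U\mathbb H$, normed by $\|(I-S_\theta)h\|$. Compare it with $P_0^s$ by (F1). We find that $S_\theta$ is bounded on $\mathbb H$ and that $1/w-1\in\mathbb H$. Hence $h_\theta=(I-S_\theta)(1/w-1)\in\mathbb H$.

We also find that $S_\theta^*S_\theta-S_\theta-S_\theta^*$ is Hilbert–Schmidt. The same is true for $-\theta$, so both $S_\theta^*S_\theta$ and $S_\theta+S_\theta^*$ are Hilbert–Schmidt. Thus $S_\theta$ is compact. It has no eigenvalue $\lambda\neq0$, since $I-S_{\theta/\lambda}$ is injective. Now (F4) and (F2) give (2.4).

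Conversely, suppose that (2.4) holds. By (F2), $S_\theta$ and $S_\eta$ are Hilbert–Schmidt on $\mathbb H$. By the Fredholm alternative, $U$ is bounded on $\mathbb H$. So $F=s\,h_{\eta/w}+QG$, where $Q=S_\eta U$ is Hilbert–Schmidt. If $Qh=\lambda h$ with $\lambda\ne0$, then $(I-S_{\theta+\eta/\lambda})Uh=0$, and hence $h=0$. Since
$$X=s+S_{\theta+\eta}X+(G-F),$$
and $G$ is a function of $X$, (F3) gives (2.5) for every $s$. This implies $(A_1)$. ∎

**Examples:** For two-sided fractional Brownian motion $B^H$, the Cameron–Martin space contains $\int_0^\cdot f$ whenever $f$ is continuous, has compact support and satisfies $\int|\hat f(\lambda)|^2|\lambda|^{2H-1}d\lambda<\infty$. This covers every compactly supported $f$ that is Hölder continuous of a positive order greater than $H-\frac12$. Taking $f=\eta$ and $f=\eta G$ proves (2.4) for all $H\in(0,1)$. Taking odd extensions of these functions proves it for sub-fractional Brownian motion $(B^H_t+B^H_{-t})/\sqrt2$. It also holds for coloured noise, where $G'$ is a stationary Ornstein–Uhlenbeck process, since then $\mathbb H=\{h:h(0)=0,\ h'\in W^{1,2}\}$.

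**Lemma 2.2:** *Under $(A_1)$ and $(A_2)$, the relation $\mathcal E_\epsilon(\Theta)\succeq\mathcal E_{\epsilon'}(\Theta)$ implies $\mathcal E_\epsilon(\mathcal D)\succeq\mathcal E_{\epsilon'}(\mathcal D)$.*

**Proof:** Fix $\eta\in\mathcal D$ and a bounded Borel function $f$. Apply (2.5) with $\theta=u_0\eta$ to get
$$\int f\,dP^s_{(u_0+z)\eta}=E\Big[f(X)\exp\Big(z\operatorname{div}F-\frac{z^2}2\|F\|^2\Big)\Big].$$
By the exponential moments in (F3), the right side is holomorphic for small $|z|$. Hence $u\mapsto\int f\,dP^s_{u\eta}$ is real analytic on $\mathbb R$, for every $s$.

Let $K$ be the kernel for $\Theta$. By $(A_2)$, the identity $\int Kf\,dP^s_{u\eta}=\int f\,dP^{s'}_{u\eta}$ holds near $u=0$. It therefore holds at $u=1$. ∎

## 3 Comparison of the Noise Levels

**Theorem 3.1:** *Suppose that $(A_1)$ and $(A_2)$ hold, and fix any $0<\epsilon<\epsilon'$. Then $\mathcal E_\epsilon(\Theta)\succeq\mathcal E_{\epsilon'}(\Theta)$ if and only if $G$ has independent increments. The "if" part requires neither condition.*

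The next theorem exhibits standard problems in which less noise is worse. Given multipliers $\theta_0,\dots,\theta_m$ and $\alpha\in(0,1)$, let $\beta_\epsilon$ be the maximal power against $\theta_0$ among level $\alpha$ tests of the hypothesis $\theta\in\{\theta_1,\dots,\theta_m\}$, at noise level $\epsilon$. Given $t_0\in(0,T)$ and a finite set $\Theta_0$, let
$$R_\epsilon(\Theta_0)=\inf_{\hat\theta}\max_{\theta\in\Theta_0}E_\theta\big(\hat\theta-\theta(t_0)\big)^2 .$$

**Theorem 3.2:** *Suppose that $(A_1)$ holds and that $G$ does not have independent increments. Fix any $0<\epsilon<\epsilon'$.*

*(a) For every $c\in(0,2)$, there are three multipliers $\theta_0,\theta_1,\theta_2\in\mathcal D$ and a level $\alpha$ such that $\beta_{\epsilon'}>c\,\beta_\epsilon$.*

*(b) There is $c>1$, depending only on $G$ and $\epsilon'/\epsilon$, such that for every $t_0\in(0,T)$ some finite set $\Theta_0\subset\mathcal D$ satisfies*
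$$R_\epsilon(\Theta_0)>c\,R_{\epsilon'}(\Theta_0)>0.$$

*(c) If $G$ is differentiable in quadratic mean at some point of $(0,T)$, then (b) holds with every $c\in(1,\epsilon'/\epsilon)$.*

**Remarks:** 1. The multipliers constructed for Theorem 3.2 are large. Theorem 3.1 applies to a prescribed Hölder ball, however small, but we do not claim that the pointwise minimax risk over such a ball fails to be monotone.

2. Condition $(A_1)$ cannot be dropped. Let $G=\zeta g$, where $\zeta$ is standard normal and $g$ is continuous and nowhere differentiable, with $g(0)=0$. For continuous $\theta$, the value $\zeta$ is the only one for which $X-\zeta g$ is differentiable. So the path determines $\theta X$, and hence $\theta$. All noise levels are then equally informative.

## 4 Proofs of Theorems 3.1 and 3.2

We assume $(A_1)$ until the last part of this section. A *design* consists of numbers $a_1,\dots,a_m>0$ and nonzero functions $\phi_1,\dots,\phi_m\ge0$ in $\mathcal D$, with the support of $\phi_j$ strictly to the left of the support of $\phi_{j+1}$. For a design, put
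$$V_j=s+G(\phi_1)+\dots+G(\phi_j),\qquad p(s)=P\big(|V_j|>a_j\text{ for all }j\big).\tag{4.1}$$
By (2.3), each $V_j$ is a nondegenerate normal variable.

We first construct experiments in which $V_j^2$ is the information available on the $j$-th of $m$ time intervals. We then realize $p(s)$ as a power and $1-p(s)$ as a minimax risk. Finally we find designs for which $p(s)<p(s')$.

Choose nonempty open intervals $J_j\subset(0,T)\setminus\{t_0\}$, with $J_j$ to the right of the support of $\phi_j$ and, for $j<m$, to the left of the support of $\phi_{j+1}$. Fix $k\ge1$. The spaces $C_c^\infty(J_j)$ are infinite dimensional. We can therefore choose $\eta_{jl}\in C_c^\infty(J_j)$, for $j\le m$ and $l\le k$, so that the functions $h_{jl}=h_{\eta_{jl}}$ are orthonormal in $\mathbb H$. The variables $N_{jl}=\xi(h_{jl})$ are independent and standard normal. By (2.3), they are independent of $V=(V_1,\dots,V_m)$.

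Let $\delta\in(0,1)$ lie to the left of the support of $\phi_1$. Let $\chi_\delta$ be smooth and nonincreasing, equal to one near $0$ and to zero on $[\delta,T]$. For $v\in\mathbb R^{m\times k}$ define
$$w_\delta=\delta+(1-\delta)\chi_\delta+\sum_j\phi_j,\qquad \theta^\delta_v=-\frac{w_\delta'}{w_\delta}+\delta\sum_{j,l}v_{jl}\eta_{jl}.$$
These multipliers belong to $\mathcal D$ and do not depend on $s$.

**Lemma 4.1:** *Let $X$ solve (2.1) with the multiplier $\theta_0^\delta$. As $\delta\to0$,*
$$\frac{dP^s_{\theta^\delta_v}}{dP^s_{\theta^\delta_0}}(X)\longrightarrow\Lambda_v=\exp\sum_{j,l}\Big(v_{jl}V_jN_{jl}-\frac12v_{jl}^2V_j^2\Big)\quad\text{in }L^1(P).$$

**Proof:** Since $w_\delta(0)=1$, the function $w$ in (2.2) is $w_\delta$. It equals $\delta$ on each $J_j$. Hence
$$\delta X_t=V_j+\Delta_\delta+\delta G_t\quad(t\in J_j),\qquad \Delta_\delta=-(1-\delta)\int_0^\delta\chi_\delta'G\,du.$$
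Here $|\Delta_\delta|\le\sup_{u\le\delta}|G_u|$, which tends to zero in $L^2$. The vector $F$ in (2.5) is therefore
$$\sum_{j,l}v_{jl}\big[(V_j+\Delta_\delta)h_{jl}+\delta S_{\eta_{jl}}G\big].$$
It converges in $L^2(P;\mathbb H)$ to $\sum v_{jl}V_jh_{jl}$. By (F3), the Skorokhod integral of this limit is $\sum v_{jl}V_jN_{jl}$, and the likelihood ratio converges to $\Lambda_v$ in probability. Conditioning on $V$ shows that $E\Lambda_v=1$. Scheffé's lemma completes the proof. ∎

The map $G\mapsto X$ is a bijection. So we may regard all these experiments as defined on the path space of $G$, where they converge in total variation to the *limit experiment* $\{\Lambda_v\,dP\}$. In the limit experiment, $(V,N)$ is sufficient and the law of $V$ does not depend on $v$. Given $V$, the $N_{jl}$ are independent and normal, with means $v_{jl}V_j$ and variance one.

If each law in an experiment is changed by at most $d$ in total variation, then risks for losses in $[0,4]$ change by at most $4d$. Maximal powers at level $\alpha$ change by at most $d+d/\alpha$, as one sees by multiplying a test by $\alpha/(\alpha+d)$.

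**Lemma 4.2:** *Fix a design.*

*(a) One can choose $\theta_0,\dots,\theta_m\in\mathcal D$ and $\alpha$ so that $(\beta_\epsilon,\beta_{\epsilon'})$ is arbitrarily close to $(p(s),p(s'))$.*

*(b) One can choose a finite set $\Theta_0\subset\mathcal D$ and $\tau>0$ so that $\tau^{-2}(R_\epsilon(\Theta_0),R_{\epsilon'}(\Theta_0))$ is arbitrarily close to $(1-p(s),1-p(s'))$.*

**Proof of (a):** Take $k=1$, $u>0$ and $\alpha=e^{-u^2/2}$. In the limit experiment, let the alternative be $v=0$. Let the $j$-th null point have $j$-th coordinate $u/a_j$ and all other coordinates zero. Its likelihood ratio is
$$\Lambda_j=\exp\Big(\frac{uV_jN_{j1}}{a_j}-\frac{u^2V_j^2}{2a_j^2}\Big).$$
The test which rejects when $\max_j\Lambda_j\le\alpha$ has level $\alpha$. Any level $\alpha$ test $\varphi$ satisfies
$$E\varphi\le P\big(\max_j\Lambda_j\le\alpha e^u\big)+\sum_j\frac{E[\varphi\Lambda_j]}{\alpha e^u}\le P\big(\max_j\Lambda_j\le\alpha e^u\big)+me^{-u}.$$
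As $u\to\infty$, the indicators of $\{\Lambda_j\le\alpha\}$ and $\{\Lambda_j\le\alpha e^u\}$ both converge a.s. to the indicator of $\{|V_j|>a_j\}$. So the maximal power tends to $p(s)$, and likewise for $s'$. Fix a large $u$, and then apply Lemma 4.1 with a small $\delta$.

**Proof of (b):** For $\sigma\in\{-1,1\}^{m\times k}$ put
$$v_{jl}(\sigma)=\sigma_{jl}\frac{\sqrt{2\log k}}{a_j},\qquad\psi(\sigma)=\prod_{j,l}\sigma_{jl},\qquad\mu_j=\frac{\sqrt{2\log k}}{a_j}V_j .$$
Consider the estimation of $\psi$ under squared loss in the limit experiment. For the uniform prior, the $\sigma_{jl}$ are independent given the data, and the Bayes estimator is $\prod_{j,l}\tanh(\mu_jN_{jl})$. Its risk does not depend on $\sigma$, so it is minimax. The minimax risk is
$$1-E\prod_j\big(1-b(\mu_j)\big)^k,\tag{4.2}$$
where $b(\mu)$ is the expected posterior variance of a uniform sign $\sigma$ given one $N(\sigma\mu,1)$ observation.

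If $\pi\le\frac12$ is the smaller of the two posterior probabilities, this variance is $4\pi(1-\pi)$. Moreover $E\pi=\Phi(-|\mu|)$, where $\Phi$ is the standard normal distribution function. Hence
$$2\Phi(-|\mu|)\le b(\mu)\le4\Phi(-|\mu|).$$
As $k\to\infty$, it follows that $kb(\mu_j)\to0$ if $|V_j|>a_j$, and that $kb(\mu_j)\to\infty$ if $|V_j|<a_j$. So (4.2) tends to $1-p(s)$, and likewise for $s'$.

Fix a large $k$, and then a small $\delta$. Estimators may be truncated to $[-1,1]$. By Lemma 4.1, the minimax risks for $\psi$ in the family $\{\theta^\delta_{v(\sigma)}\}$ are therefore close to $1-p(s)$ and $1-p(s')$. Choose $\eta_0\in\mathcal D$ with $\eta_0(t_0)=1$, and let $\Theta_0$ consist of the multipliers
$$\theta_\sigma=\theta^\delta_{v(\sigma)}+\tau\psi(\sigma)\eta_0 .$$
Then $\theta_\sigma(t_0)=\theta^\delta_0(t_0)+\tau\psi(\sigma)$. Thus $\tau^{-2}R_\epsilon(\Theta_0)$ is the minimax risk for $\psi$ in this family. By (2.5) and Scheffé's lemma, the effect of the added term on the laws vanishes in total variation as $\tau\to0$. ∎

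**Proof of Theorem 3.2:** There are nonnegative $\phi,\tilde\phi\in\mathcal D$, with the support of $\phi$ strictly to the left of that of $\tilde\phi$, such that
$$\rho=\operatorname{Cov}(G(\phi),G(\tilde\phi))\ne0.$$
Otherwise, by approximating indicators of intervals and using the continuity of $G$, we would find that increments over non-overlapping intervals are uncorrelated, and hence independent.

Normalize $Z=G(\tilde\phi)$ to have variance one. Then $G(\phi)=\rho Z+Z'$, with $Z'$ independent of $Z$. For $y,q>0$ take the design
$$\phi_1=\frac{s}{|\rho|y}\,\phi,\qquad\phi_2=q\tilde\phi,\qquad a_1=\frac{s-s'}2,\qquad a_2=qy .\tag{4.3}$$
For $r\in\{s,s'\}$, as $q\to\infty$,
$$p(r)\longrightarrow P(|Z|>y)\;P\big(|r+G(\phi_1)|>a_1\ \big|\ |Z|>y\big).$$
Now let $y\to\infty$. Given $|Z|>y$, the variable $Z/y$ converges in law to a uniform sign. So $G(\phi_1)$ converges in law to $\pm s$, each with probability $\frac12$.

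For $r=s$, the limiting values of $|r+G(\phi_1)|$ are $0$ and $2s$, and the conditional probability tends to $\frac12$. For $r=s'$, they are $s-s'$ and $s+s'$, and it tends to $1$. Hence there are designs with $m=2$ for which $p(s')/p(s)$ is arbitrarily close to $2$. Lemma 4.2(a) gives (a).

For such a design, $1-p(s)>1-p(s')>0$. These probabilities do not change when $s$, $s'$, the $\phi_j$ and the $a_j$ are multiplied by a common positive factor. Lemma 4.2(b) gives (b).

For (c), let $Z$ now denote the quadratic mean derivative of $G$ at $t_*\in(0,T)$. Since $E[\xi(h_\eta)Z]=\eta(t_*)$, the normal variable $Z$ is nondegenerate. Take nonnegative $g_1,\dots,g_m\in C_c^\infty(0,1)$ with integral one and with disjoint supports in increasing order. Put
$$\phi_j(t)=\frac{c_j}{\ell}\,g_j\Big(\frac{t-t_*}\ell\Big),\qquad c_j>0.$$
As $\ell\to0$,
$$G(\phi_j)=-c_j\int_0^1g_j'(u)\,\frac{G_{t_*+\ell u}-G_{t_*}}{\ell}\,du\longrightarrow c_jZ\quad\text{in }L^2.$$
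Given $d>0$, and writing $i=m+1-j$, choose the constants so that $c_1+\dots+c_j=1/(id)$ and $a_j=s/(2i)$. Then, for $r\in\{s,s'\}$,
$$1-p(r)\longrightarrow P\big(|Z+ird|\le sd/2\ \text{ for some }i=1,\dots,m\big).$$
Since $r\le s$, these $m$ intervals together form one interval, of length $(s+(m-1)r)d$, which shrinks to the origin as $d\to0$. Letting first $\ell\to0$ and then $d\to0$, we get
$$\frac{1-p(s)}{1-p(s')}\longrightarrow\frac{ms}{s+(m-1)s'}.$$
This tends to $s/s'=\epsilon'/\epsilon$ as $m\to\infty$. Lemma 4.2(b) gives (c). ∎

**Proof of Theorem 3.1:** Suppose that $\mathcal E_\epsilon(\Theta)\succeq\mathcal E_{\epsilon'}(\Theta)$. By Lemma 2.2, $\beta_\epsilon\ge\beta_{\epsilon'}$ for every choice of multipliers in $\mathcal D$ and every level $\alpha$. By Theorem 3.2(a), $G$ has independent increments.

Conversely, let $G$ have independent increments, and put $\nu(t)=EG_t^2$. We no longer assume $(A_1)$. Independently of $X$, generate the diffusion
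$$d\gamma_u=\sqrt{1-\gamma_u^2}\,dW_u,\qquad\gamma_0=\kappa,$$
stopped on reaching $\pm1$, where $W$ is a Wiener process. It is a bounded martingale, so it converges and has finite total quadratic variation. Hence $\gamma_\infty=\pm1$. Define
$$Y_t=\gamma\Big(\int_0^t\frac{d\nu(u)}{X_u^2}\Big)\,X_t .\tag{4.4}$$
This rule does not involve $\theta$. We show that $Y$ has law $P^{s'}_\theta$ when $X$ has law $P^s_\theta$.

By (2.2), we may write $w_tX_t=B(\Gamma_t)$. Here $\Gamma_t=\int_0^tw^2\,d\nu$, and $B$ is a Brownian motion started at $s$ and independent of $\gamma$. Put $C_u=\int_0^uB_z^{-2}dz$ and $M_u=\gamma(C_u)$. A change of variables gives $w_tY_t=(MB)(\Gamma_t)$. By (2.2) again, it suffices to show that $MB$ is a Brownian motion started at $s'$.

Let $T_0$ be the first zero of $B$. Then $C_{T_0}=\infty$, for otherwise
$$\log B_u=\log s+\int_0^u\frac{dB}{B}-\frac{C_u}2$$
would have a finite limit at $T_0$. So $C$ is continuous with values in $[0,\infty]$. Given $B$, the process $M$ is therefore a bounded continuous martingale. It satisfies $d[M]=(1-M^2)B^{-2}du$ before $T_0$, and it stays at $\pm1$ from $T_0$ on.

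Consider the filtration generated by $(B,M)$. In it, $B$ is a Brownian motion, since $\gamma$ is independent of $B$. Conditioning first on the whole path of $B$ shows that $M$ and $MB$ are martingales. Hence $[M,B]=0$, and
$$d[MB]=M^2\,du+B^2\,d[M]=du .$$
Since $M_0B_0=s'$, Lévy's characterization completes the proof. ∎

## 5 Two Multipliers and Several Paths

We now show that the failure of monotonicity needs three multipliers, and that one additional path repairs it. Unless stated otherwise, $G$ is any continuous centered Gaussian process with $G_0=0$.

Let $\Theta=\{\theta_0,\theta_1\}$. After subtracting the mean under $\theta_0$, the experiment is a pair of Gaussian laws $N(0,\Sigma_0)$ and $N(s\mu,\Sigma_1)$, where $\mu,\Sigma_0,\Sigma_1$ do not depend on $s$. If the two laws are singular, the path determines the parameter, and any experiment can be simulated.

Otherwise, by (F1), the laws are equivalent for every $s$. Diagonalizing the Hilbert–Schmidt form in (F1) gives linear coordinates which do not depend on $s$ and which determine the path almost surely. They are independent $N(0,1)$ under $\theta_0$ and independent $N(s\mu_j,\lambda_j)$ under $\theta_1$. It suffices to treat one coordinate $z$, and we drop the index $j$.

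If $\lambda=1$, replace $z$ by $\kappa z$ plus independent $N(0,1-\kappa^2)$ noise. If $\lambda\ne1$, put $b=\mu/(\lambda-1)$ and add $sb$ to $z$. Then $z\sim N(sbl,l)$, where the parameter $l$ is either $1$ or $\lambda$. We must produce $y\sim N(s'bl,l)$, from which $s'b$ is then subtracted.

Put $c=(s^2-s'^2)b^2/2$. Independently of $y$, let $\zeta$ be the sum of a Poisson$(cl)$ number of independent exponential variables with mean $2l$. For $t\ge0$,
$$Ee^{-t(y^2+\zeta)}=(1+2tl)^{-1/2}\exp\Big(-\frac{t\,s^2b^2l^2}{1+2tl}\Big)=Ee^{-tz^2}.$$
The joint law of $(y,\zeta)$ is a constant depending on $l$ times
$$e^{-(y^2+\zeta)/(2l)}\;e^{s'by}\,dy\;\Big(\delta_0(d\zeta)+\sum_{i\ge1}\frac{(c/2)^i\zeta^{i-1}}{i!\,(i-1)!}\,d\zeta\Big).$$
Thus $y^2+\zeta$ is sufficient for $l$ and has the same law as $z^2$. Drawing $y$ from its conditional distribution given $y^2+\zeta=z^2$ gives the required kernel.

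Next let $\mathcal E^n_\epsilon(\Theta)$ denote the experiment of observing $n$ independent paths. Choose a hyperplane through the origin of $\mathbb R^{n+1}$ onto which $(1,\dots,1)$ projects with length $\kappa\sqrt n$. Choose an orthonormal basis of the hyperplane in which all coordinates of this projection equal $\kappa$. The basis vectors are the rows of an $n\times(n+1)$ matrix $O$ with orthonormal rows and row sums $\kappa$. Applying $O$ to $n+1$ independent paths $s/w+UG^{(i)}$ gives $n$ independent paths with law $P^{s'}_\theta$.

If $G$ has independent increments, the extra path is not needed, since (4.4) can be applied to each path. Suppose instead that the increments are not independent and that $(A_1)$ and $(A_2)$ hold. Likelihood ratios multiply over independent paths, so Lemmas 2.2 and 4.1 remain valid with $V_j,N_{jl}\in\mathbb R^n$ and with products read as inner products. The proof of Lemma 4.2(a) is unchanged, with $|V_j|$ the Euclidean norm.

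Multiply $\phi_1$ and $a_1$ in (4.3) by $\sqrt n$. The variable $Z$ is now standard normal in $\mathbb R^n$. Given $|Z|>y$, as $y\to\infty$, the vector $G(\phi_1)$ converges in law to $s\sqrt n\,\omega$, where $\omega$ is uniform on the unit sphere. Write $\mathbf 1=(1,\dots,1)\in\mathbb R^n$. We always have
$$|s'\mathbf 1+s\sqrt n\,\omega|\ge\sqrt n\,(s-s')>a_1,$$
whereas $|s\mathbf 1+s\sqrt n\,\omega|<a_1$ with positive probability. So $p(s)<p(s')$ for suitable $y$ and $q$, and $n$ paths do not suffice. We have proved the following result.

**Theorem 5.1:** *Let $0<\epsilon<\epsilon'$ and $n\ge1$.*

*(a) For every $G$ and every set $\Theta$ of two multipliers, $\mathcal E_\epsilon(\Theta)\succeq\mathcal E_{\epsilon'}(\Theta)$. In particular, the number three in Theorem 3.2(a) is minimal.*

*(b) For every $G$ and every $\Theta$, $\mathcal E^{n+1}_\epsilon(\Theta)\succeq\mathcal E^n_{\epsilon'}(\Theta)$.*

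*(c) Under $(A_1)$ and $(A_2)$, $\mathcal E^n_\epsilon(\Theta)\succeq\mathcal E^n_{\epsilon'}(\Theta)$ if and only if $G$ has independent increments.*
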